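# Semi-Infinite Programming When Most Cut Generation Calls Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex semi-infinite programming with a cut generation routine that can fail without notice. Of $N$ calls, at least $m$ return a constraint whose violation is within $\varepsilon$ of the largest one. The other calls return arbitrary constraints of the problem, and the algorithm is not told which calls are which. For $N\ge m^2$, we prove that the minimax error of deterministic algorithms is $\Theta(\sqrt{\log m/m}+\varepsilon^{1/2})$ for convex problems and $\Theta(\log m/m+\varepsilon^{2/3})$ for strongly convex problems. Thus any number of failures can be tolerated, but the error of the successful calls is necessarily amplified. We determine the minimax error up to logarithmic factors for all $N\ge 2m$. We also show that random tolerances restore an almost linear dependence on $\varepsilon$ at any fixed confidence level.

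## 1 Introduction

This paper asks how well a semi-infinite program (SIP) can be solved when its cut generation problem is solved accurately only on some unknown iterations. Wei, Haskell and Zhao [16] analyze the cooperative stochastic approximation (CSA) method of [8] with inexact cut generation. Their bound on constraint violation contains an average of the cut errors over the iterations that appear nearly feasible. Failed searches tend to produce such iterations. A local solver, or a Metropolis–Hastings chain caught in the wrong mode, returns a genuine constraint but understates the violation.

We ask whether this average can be replaced by the $m$-th smallest cut error $\varepsilon$. If accurate calls were flagged, one could discard the others, and [16, Theorem 3.2] would give error $O(m^{-1/2}+\varepsilon)$. We show that without flags the first term changes by at most a factor of order $\sqrt{\log m}$, whereas the second can grow to $\sqrt\varepsilon$.

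### 1.1 Previous work

*Averaging methods*: The bounds in [16] deteriorate with the average cut error. The same is true of the bound obtained from online optimization with adversarial constraints. Averaging the iterates of Sinha and Vaze [14] gives violation $O(N^{-1/2}\log N)$ plus the mean cut error. Neither bound guarantees convergence when a constant fraction of the calls fail.

*Exchange methods*: The method of Blankenship and Falk [2] solves the relaxation formed by the constraints found so far. Oustry and Cerulli [11] prove an $O(1/k)$ rate for it with a strongly convex objective and a Slater point, assuming a relative accuracy guarantee on every call. Minimizers over nested feasible sets are also used in online optimization [13].

*Inexact oracles*: Uniformly bounded oracle errors are treated in [3, 7], and adversarial subgradient errors with a total budget in [6]. The bundle methods of [9] use cuts of uncontrolled accuracy together with a separate controlled oracle. Search with false answers is a classical subject [12]. In our setting the successful answers are themselves approximate, which is what causes the amplification. We know of no earlier minimax analysis of this setting.

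*Borrowed techniques*: Querying between a stable point and the solution of a relaxation is the idea of in-out separation [1]. Our random tolerances resemble the noisy thresholds of the sparse vector technique [4]. Our lower bounds use resisting oracles [10] and a chain of indistinguishable runs, as in the coordinated attack problem [15].

### 1.2 Contributions

1. We find the deterministic minimax error up to absolute constants when $N\ge m^2$, for both convex and strongly convex problems. The upper bounds need no constraint qualification and do not depend on $N$ or on the dimension.
2. We show that the term $\sqrt\varepsilon$ is unavoidable even for linear programs in three variables with a Slater point.
3. We quantify, up to one logarithm, how the amplification decreases with the fraction of accurate calls and with the permitted probability of error.

Section 2 sets up the model and Section 3 states the bounds. Section 4 describes the algorithms. All proofs are in Section 5, and Section 6 lists what remains open.

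**Notation.** The norm is Euclidean, and $B_r(x)$ is the closed ball of radius $r$ about $x$. The letters $c,C$ denote positive absolute constants that may change from line to line, while $C_0,C_1$ are fixed. We write $a\asymp b$ if $cb\le a\le Cb$. We set $H(\eta):=\eta^{-1}\log(2/\eta)$ for $0<\eta\le1$, and read $\varepsilon\log(2/\varepsilon)$ as $0$ at $\varepsilon=0$.

## 2 Preliminaries

We consider
$$f^*:=\min_{x\in\mathcal X}\Big\{f(x):\ G(x):=\max_{\delta\in\Delta}g(x,\delta)\le0\Big\}$$
under the following assumptions.

- **A1** The set $\mathcal X\subset\mathbb R^n$ is compact and convex, with $n$ arbitrary.
- **A2** The functions $f$ and $g(\cdot,\delta)$ are convex and $1$-Lipschitz on $\mathcal X$.
- **A3** The set $\Delta$ is compact, and each $g(x,\cdot)$ is continuous.
- **A4** The problem is feasible.

The class $\mathrm{cvx}$ consists of the instances with $\operatorname{diam}\mathcal X\le1$. The class $\mathrm{sc}$ consists of those in which $f$ and all $g(\cdot,\delta)$ are $1$-strongly convex. In $\mathrm{sc}$, evaluating $f$ at the midpoint of a segment of length $D$ gives $D^2/8\le D/2$, so $\operatorname{diam}\mathcal X\le4$. The error of $x\in\mathcal X$ is
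$$\operatorname{err}(x):=\max\{f(x)-f^*,\,G(x)\}.$$

An algorithm knows $\mathcal X,f,N,m,\varepsilon$ and learns about $g$ only through $N$ cut generation calls. At call $k$ it submits $x_k\in\mathcal X$. An oracle chooses $\delta_k\in\Delta$, depending arbitrarily on $x_1,\dots,x_k$, and returns the function $g_k:=g(\cdot,\delta_k)$. We write
$$v_k:=g_k(x_k),\qquad \varepsilon_k:=G(x_k)-v_k\ge0,$$
so $\varepsilon_k$ is the cut error of [16]. Call $k$ is *accurate* if $\varepsilon_k\le\varepsilon$. After $N$ calls the algorithm outputs $\hat x\in\mathcal X$. Only the calls are counted.

**Definition 2.1.** For a class $\mathcal F$, let $\mathcal E^{\mathcal F}_\beta(N,m,\varepsilon)$ be the infimum of the numbers $E$ for which some algorithm satisfies
$$\mathbb P\{\text{at least $m$ calls are accurate and }\operatorname{err}(\hat x)>E\}\le\beta$$
for every instance in $\mathcal F$ and every oracle. For $\beta=0$ we require the algorithm to be deterministic.

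This quantity is nondecreasing in $\varepsilon$. We omit its arguments when they are clear.

CSA itself does not tolerate such failures. Consider minimizing $-x$ on $[0,1]$ with the two constraint functions $x$ and $0$. Suppose that the first $N/2$ calls are exact and the rest return the zero function. The CSA iterates then reach $1$ within $O(\sqrt N)$ further steps, and the violation of the output tends to $1$.

## 3 Minimax Error Bounds

Throughout this section, $2\le m\le N/2$ and $0\le\varepsilon\le1$.

**Theorem 3.1.** *If $N\ge m^2$, then*
$$\mathcal E_0^{\rm cvx}\asymp\sqrt{\frac{\log m}{m}}+\varepsilon^{1/2}.$$
*For all $N\ge2m$,*
$$c\Big(\frac1{\sqrt m}+\min\Big\{\frac{N\varepsilon}{m},\varepsilon^{1/2}\Big\}\Big)\le\mathcal E_0^{\rm cvx}\le C\Big(\sqrt{\frac{\log m}{m}}+\min\Big\{\frac{N\varepsilon}{m}\log\frac2\varepsilon,\ \varepsilon^{1/2}\Big\}\Big).$$

Strong convexity improves both exponents, but does not remove the amplification.

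**Theorem 3.2.** *If $N\ge m^2$, then*
$$\mathcal E_0^{\rm sc}\asymp\frac{\log m}{m}+\varepsilon^{2/3}.$$
*For all $N\ge2m$,*
$$c\Big(\frac1m+\min\Big\{\frac{N\varepsilon}{m},\varepsilon^{2/3}\Big\}\Big)\le\mathcal E_0^{\rm sc}\le C\Big(\frac{\log m}{m}+\min\Big\{\frac{N\varepsilon}{m}\log\frac2\varepsilon,\ \varepsilon^{2/3}\Big\}\Big).$$

For randomized algorithms, the error probability plays the same role as the fraction of accurate calls.

**Theorem 3.3.** *Let $0<\beta\le1/20$ and $\vartheta:=m/N+\beta$. Then*
$$c\min\Big\{\frac\varepsilon\vartheta,\varepsilon^{1/2}\Big\}\le\mathcal E_\beta^{\rm cvx}\le C\Big(\sqrt{\frac{\log m}{m}}+\min\Big\{\frac\varepsilon\vartheta\log\frac2\varepsilon,\ \varepsilon^{1/2}\Big\}\Big),$$
$$c\min\Big\{\frac\varepsilon\vartheta,\varepsilon^{2/3}\Big\}\le\mathcal E_\beta^{\rm sc}\le C\Big(\frac{\log m}{m}+\min\Big\{\frac\varepsilon\vartheta\log\frac2\varepsilon,\ \varepsilon^{2/3}\Big\}\Big).$$

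*Remark 3.4.* With Lipschitz constant $L$, diameter $D$ and strong convexity parameter $\mu$, rescaling turns the two sharp rates into
$$LD\sqrt{\frac{\log m}{m}}+\sqrt{LD\varepsilon}\qquad\text{and}\qquad\frac{L^2\log m}{\mu m}+\Big(\frac{L^2\varepsilon^2}{\mu}\Big)^{1/3}.$$

## 4 Exchange Methods for Unreliable Cuts

We state the algorithms for the class $\mathrm{sc}$. Convex problems are first regularized as in Lemma 5.5. Both algorithms use the relaxed solutions
$$w_k:=\arg\min\{f(x):x\in\mathcal X,\ g_j(x)\le0\text{ for all }j<k\},\qquad 1\le k\le N+1.$$
The values $\phi_k:=f(w_k)$ are nondecreasing and at most $f^*$. Every query and every output below is a convex combination of relaxed solutions. Hence $f(\hat x)\le f^*$, and only the violation needs to be bounded.

### 4.1 Anchored Exchange

Any past query that has not been shown to be infeasible could be the only good point visited. The first algorithm therefore stays close to all such queries while moving toward $w_k$.

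> **Algorithm 1** (anchored exchange)
>
> **Input:** $\eta\in(0,1]$. Set $\mathcal A=\{w_1\}$ and $\mathcal B=\emptyset$.
>
> **For** $k=1,\dots,N$:
> 1. Let the anchor $y_k$ be the center of the smallest ball containing $\mathcal A$.
> 2. Set $\tau_k=\eta/\max\{\eta,\|w_k-y_k\|\}$ and $x_k=(1-\tau_k)y_k+\tau_kw_k$.
> 3. Call the oracle at $x_k$, and add $x_k$ to $\mathcal B$.
> 4. Delete from $\mathcal A$ and $\mathcal B$ every point $z$ with $g_k(z)>\eta$.
> 5. If $\mathcal A$ is empty, replace it by $\mathcal B$ (or by $\{w_{k+1}\}$ if $\mathcal B$ is empty too), and reset $\mathcal B=\emptyset$.
>
> **Output:** $\hat x=x_N$.

**Proposition 4.1.** *There is an absolute constant $C_1$ with the following property. If $\varepsilon\le\eta^{3/2}/72$ and more than $C_1H(\eta)$ calls are accurate, then Algorithm 1 gives $G(\hat x)\le13\eta$.*

The iterations depend only on the target $\eta$. The guarantee therefore holds at every time after enough accurate calls have occurred.

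### 4.2 Exchange with Variable Tolerances

The second algorithm tests one relaxed solution repeatedly. With a fixed tolerance, many accurate calls could be wasted on a point whose violation is just above the tolerance. We prevent this by letting the tolerance grow, or by drawing it at random.

> **Algorithm 2** (exchange with variable tolerances)
>
> Begin a *visit* to $w_1$. During a visit to $u$, make every call at $u$. If call $k$ is the $t$-th call of the visit and $v_k>\theta_t$, *reject* $u$ and begin a visit to $w_{k+1}$. After $N$ calls, output the point of the current visit.

In the next two statements, $0<\varepsilon\le\eta\le1$ and $K:=C_0H(\eta)$, where $C_0$ is the constant of Lemma 5.2.

**Proposition 4.2.** *Let $m>2K$ and $\theta_t=\eta+\frac{4N\varepsilon}{m}\log(1+Kt/N)$. If at least $m$ calls are accurate, then*
$$G(\hat x)\le\eta+\varepsilon+\frac{4N\varepsilon}{m}\log(1+K).$$

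**Proposition 4.3.** *Let $m>K$ and $0<\beta<1$. Throughout visit $i$, use the tolerance $\eta+2\varepsilon Z_i/\beta$, where the $Z_i$ are independent exponential variables of mean one. With probability at least $1-\beta$, either fewer than $m$ calls are accurate or*
$$G(\hat x)\le\eta+\frac{2\varepsilon}{\beta}\log\frac{18}{\beta\eta^2}.$$

## 5 Proofs of Main Results

Subsections 5.1–5.3 analyze the algorithms on the class $\mathrm{sc}$. Subsection 5.4 proves lower bounds for the class $\mathrm{cvx}$. In Subsection 5.5, one reduction transfers each set of bounds to the other class.

### 5.1 Movement of the Relaxed Solutions

The first lemma shows that one nearly feasible point limits all later movement of the relaxed solutions, whatever the quality of the later cuts.

**Lemma 5.1.** *For $k\le l$, we have $\|w_l-w_k\|^2\le2(\phi_l-\phi_k)$. Suppose further that $z\in\mathcal X$ satisfies $f(z)\le\phi_s$ and $G(z)\le V$, where $V>0$. Then $\|w_k-z\|\le\sqrt{2V}$ for $k\ge s$, and for all indices $s\le i_1\le j_1\le i_2\le j_2\le\cdots$,*
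$$\sum_l\|w_{j_l}-w_{i_l}\|^2\le5V\log\big(1+\sqrt{2/V}\big).$$

*Proof.* Fix $k$. No point of $\mathcal X$ satisfies $f<\phi_k$ and $g_j<0$ for all $j<k$. By the convex theorem of the alternative [5], there are weights $\lambda_j\ge0$ summing to one such that
$$\Lambda:=\lambda_0(f-\phi_k)+\sum_{1\le j<k}\lambda_jg_j\ge0\quad\text{on }\mathcal X.$$
Since $\Lambda(w_k)\le0$, strong convexity gives $\Lambda(x)\ge\frac12\|x-w_k\|^2$. Taking $x=w_l$ yields
$$\tfrac12\|w_l-w_k\|^2\le\lambda_0(\phi_l-\phi_k),\tag{1}$$
which proves the first claim.

For $k\ge s$, put $\psi_k:=\phi_k-f(z)+V\ge V$. Taking $x=z$ yields
$$\tfrac12\|z-w_k\|^2\le V-\lambda_0\psi_k.$$
Hence $\|z-w_k\|\le\sqrt{2V}$ and $\lambda_0\le V/\psi_k$. By A2, we also have $\psi_k\le V+\sqrt{2V}$.

The number $u:=\|w_l-w_k\|^2/(2V)$ is at most $4$, and (1) gives $1+u\le\psi_l/\psi_k$. Since $u\le\frac52\log(1+u)$ on $[0,4]$, we get $\|w_l-w_k\|^2\le5V\log(\psi_l/\psi_k)$. The sequence $\psi_k$ is nondecreasing, so these bounds telescope. ∎

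Call $k$ is a *restart* if $x_l\in\operatorname{conv}\{w_{k+1},\dots,w_l\}$ for all $l>k$.

**Lemma 5.2.** *Suppose that $x_k\in\operatorname{conv}\{w_1,\dots,w_k\}$ for all $k$, and let $\eta\in(0,1]$ satisfy $\varepsilon\le\eta$. Then there are at most $C_0H(\eta)$ accurate restarts with $v_k\ge\eta$, for an absolute constant $C_0$.*

*Proof.* Fix $U=2^i\eta$ with $i\ge0$. Let $k_0<\dots<k_q$ be the accurate restarts with $U\le v_k<2U$, if there are any. Lemma 5.1 applies with $s=k_0$, $z=x_{k_0}$ and $V=3U$.

Let $1\le l\le q$. Because $k_{l-1}$ is a restart, convexity gives an index $i_l\in(k_{l-1},k_l]$ with $g_{k_l}(w_{i_l})\ge U$. Since $g_{k_l}(w_{k_l+1})\le0$, we have $\|w_{k_l+1}-w_{i_l}\|\ge U$. Therefore $qU^2\le15U\log(2/\eta)$.

Finally, $v_k\le4$ by A2 and A4, so at most $1+\log_2(4/\eta)$ values of $U$ occur. Summing $q+1$ over them proves the claim. ∎

### 5.2 Analysis of Anchored Exchange

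We use two standard geometric facts. First, let the smallest ball containing a finite set $P$ have center $c(P)$ and radius $r(P)$. The center is a convex combination of points of $P$ on the boundary sphere. Averaging with these weights gives, for every $x$,
$$\max_{z\in P}\|z-x\|^2\ge r(P)^2+\|x-c(P)\|^2.$$
Apply this to a nonempty $P'\subset P$ with $x=c(P)$, and to $P$ with $x$ one of its points on the boundary sphere. We obtain
$$\|c(P')-c(P)\|^2\le r(P)^2-r(P')^2,\qquad r(P)\le\operatorname{diam}(P)/\sqrt2.\tag{2}$$
The second bound is the dimension-free form of Jung's inequality.

Second, let $\Pi$ be the projection onto $B_\eta(0)$, so that $x_k=y_k+\Pi(w_k-y_k)$. The map $y\mapsto y+\Pi(w-y)$ is nonexpansive because $I-\Pi$ is. The formula $\Pi(u)=\eta u/\max\{\eta,\|u\|\}$ also gives
$$\|\Pi(u)-\Pi(u')\|\le\frac{2\eta\|u-u'\|}{\max\{\eta,\|u\|\}}.\tag{3}$$

*Proof of Proposition 4.1.* Write $H=H(\eta)$. The replacements in line 5 divide the iterations into *epochs* $t=1,\dots,T$. Let $s_t$ be the first iteration of epoch $t$, and put $s_{T+1}=N+1$. Let $\mathcal A_t$ be the set $\mathcal A$ at the start of the epoch, with center $c_t$ and radius $r_t$.

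**Step 1: one good query suffices.** By (2), any two anchors of epoch $t$ are within $r_t$ of each other. Each query is within $\eta$ of its anchor, so $r_{t+1}\le(r_t+2\eta)/\sqrt2$. By induction, $r_t\le5\eta$. Consequently,
$$\mathcal A_t\text{ and all queries of epoch $t$ lie in }B_{6\eta}(c_t).\tag{4}$$

A query $z$ with $G(z)\le\eta$ is never deleted. It is therefore either a query of the last epoch or a member of $\mathcal A_T$. In both cases (4) gives $G(x_N)\le13\eta$.

From now on we assume that $G(x_k)>\eta$ for every $k$. It remains to show that at most $CH$ calls are accurate.

**Step 2: localization.** By (4), a call with $v_k>13\eta$ empties both $\mathcal A$ and $\mathcal B$, so it is a restart. By Lemma 5.2, at most $C_0H$ accurate calls are of this kind. If there are no other accurate calls, we are done.

Otherwise, let $s$ be the first accurate call with $v_s\le13\eta$. It suffices to count the accurate calls $k\ge s$. Apply Lemma 5.1 with $z=x_s$ and $V=14\eta$. For nonoverlapping index intervals starting at or after $s$, it gives
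$$\sum_l\|w_{j_l}-w_{i_l}\|^2\le70\eta^2H.\tag{5}$$
It also gives $\|w_k-x_s\|\le6\sqrt\eta$ for $k\ge s$.

At iteration $s$, all stored points lie within $12\eta$ of $x_s$. By convexity, all stored points and anchors from then on lie within $12\sqrt\eta$ of $x_s$. They are thus within $18\sqrt\eta$ of every $w_k$ with $k\ge s$. Hence
$$\tau_k\ge\sqrt\eta/18\quad\text{and}\quad\varepsilon\le\tau_k\eta/4\qquad(k\ge s).\tag{6}$$

**Step 3: an accurate call moves the relaxed solution or the anchor.** If $g_k(w_k)>\eta/2$, then $\|w_{k+1}-w_k\|>\eta/2$. By (5), this happens for at most $CH$ indices $k\ge s$.

We refer to the remaining accurate calls $k\ge s$ as *anchor calls*. For such a call, (6) and convexity give
$$\eta-\tau_k\eta/4<v_k\le(1-\tau_k)g_k(y_k)+\tau_k\eta/2.$$
Thus $(1-\tau_k)(g_k(y_k)-\eta)>\tau_k\eta/4$, and so $g_k(y_k)>\eta+\tau_k\eta/4$.

Unless $k$ is the last iteration of its epoch, $y_{k+1}$ is a convex combination of points with $g_k\le\eta$. In that case $\|y_{k+1}-y_k\|\ge\tau_k\eta/4$. By (2), the squared moves of the anchor within epoch $t$ sum to at most $r_t^2$. The number $n_t$ of anchor calls in that epoch therefore satisfies
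$$n_t\le1+\frac{16r_t^2}{\eta^2\min_k\tau_k^2},\tag{7}$$
where the minimum is over its iterations $k\ge s$.

By (6), the epoch containing $s$ contributes at most $C/\eta\le CH$ anchor calls. If it is the last epoch, we are done. Otherwise let $t_0$ be the next one.

**Step 4: the radii contract.** For $t\ge t_0$, define
$$d_t:=\max_{s_t\le k\le s_{t+1}}\|w_k-w_{s_t}\|,\qquad R_t:=\|w_{s_t}-c_t\|+30\eta,\qquad a_t:=\frac{r_tR_t}{\eta}.$$
By (5), $\sum_td_t^2\le70\eta^2H$. In epoch $t$ we have $\eta/\tau_k\le R_t+d_t$, so (7) gives
$$n_t\le1+16(a_t+5d_t)^2/\eta^2.\tag{8}$$

We claim that, for $t_0\le t<T$,
$$a_{t+1}\le0.85\,a_t+128\,d_t.\tag{9}$$
This is clear if $\mathcal A_{t+1}$ is a singleton. Otherwise $\mathcal A_{t+1}$ consists of queries of epoch $t$, and (4) gives
$$R_{t+1}\le R_t+6\eta+d_t\le1.2R_t+d_t.$$

For $k$ in epoch $t$, we have $R_t\le36\max\{\eta,\|w_{s_t}-y_k\|\}$. By (3), the query $x_k$ is within $72\eta d_t/R_t$ of the point $y_k+\Pi(w_{s_t}-y_k)$. By nonexpansiveness, these points form a set of diameter at most $r_t$. Hence (2) gives
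$$r_{t+1}\le\frac{r_t+144\eta d_t/R_t}{\sqrt2}.$$
Using also $r_{t+1}\le5\eta$, we get $a_{t+1}\le\frac{1.2}{\sqrt2}(a_t+144d_t)+5d_t$, which implies (9).

Step 2 gives $a_{t_0}\le C\sqrt\eta$. The triangle inequality in $\ell_2$, applied to (9), now gives $\sum_ta_t^2\le C\eta^2H$. By (8),
$$\sum_{t\ge t_0}n_t\le(T-t_0+1)+CH.$$

**Step 5: there are few epochs.** Divide the epochs $t\ge t_0$ into consecutive blocks as follows. A block beginning with epoch $t$ has reference point $\bar w=w_{s_t}$. It ends with the first epoch $t'\ge t$ such that $\|w_k-\bar w\|>\eta/4$ for some $k\in[s_{t'},s_{t'+1}]$, or with epoch $T$ if there is no such epoch.

For block $b$, let $e_b$ be the largest value of $\|w_k-\bar w\|$ over $s_t\le k\le s_{t'+1}$. Every block except possibly the last has $e_b>\eta/4$. By (5), there are at most $CH$ blocks, and $\sum_be_b\le C\eta H$.

Let $M_t$ be the largest distance from a point of $\mathcal A_t$ to the reference point of its block. Suppose that epoch $t$ is not the last of its block. Every $z\in\mathcal A_t$ is then deleted by some cut $g_k$ of the epoch, which implies $\|z-w_{k+1}\|>\eta$. Hence $M_t>3\eta/4$. Each query of the epoch satisfies
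$$\|x_k-\bar w\|\le\frac\eta4+\max\{0,\|y_k-w_k\|-\eta\}\le M_t-\frac\eta2.$$
The point $w_{s_{t+1}}$ is also within $\eta/4\le M_t-\eta/2$ of $\bar w$. Therefore $M_{t+1}\le M_t-\eta/2$.

If instead $t<T$ is the last epoch of block $b$, then $\mathcal A_{t+1}$ lies within $\max\{M_t,e_b\}$ of $\bar w$. The reference point moves by at most $e_b$, so $M_{t+1}\le M_t+2e_b$.

Since $M_{t_0}\le18\sqrt\eta$, the number of epochs that do not end a block is at most
$$\frac2\eta\Big(18\sqrt\eta+2\sum_be_b\Big)\le CH.$$
Thus $T-t_0+1\le CH$, which completes the count. ∎

### 5.3 Analysis of Variable Tolerances

In Algorithm 2, every rejection is a restart with $v_k>\eta$. By Lemma 5.2, at most $K$ rejecting calls are accurate.

*Proof of Proposition 4.2.* Put $q=m/(4N)$ and $b=N/K$. Consider a visit to $u$ that contains an accurate call and ends in rejection at its $T$-th call. The tolerances increase during the visit, so the rejecting call reports the largest value and is also accurate. Hence there are at most $K$ such visits.

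If the $t$-th call of this visit is accurate and $t<T$, then $\theta_T<G(u)\le\theta_t+\varepsilon$. This means that $\log\frac{b+T}{b+t}<q$, and so $T-t<q(b+T)$. The visit therefore contains at most $1+q(b+T)$ accurate calls.

In total, the visits that end in rejection contain at most $K+qKb+qN=K+m/2<m$ accurate calls. The final visit must then contain an accurate call that does not reject. It follows that $G(\hat x)\le\theta_N+\varepsilon$. ∎

*Proof of Proposition 4.3.* Let $u_i$ and $\theta^i$ be the point and the tolerance of visit $i$. Let $F_i$ be the event that visit $i$ occurs and is the first visit with $\theta^i\ge G(u_i)-\varepsilon$. If no $F_i$ occurs, then every accurate call rejects, and fewer than $m$ calls are accurate.

The variable $Z_i$ is independent of the history before visit $i$, and this history determines $u_i$. For every real $a$,
$$\mathbb P\{\theta^i\ge a\}\ge e^{-\beta/2}\,\mathbb P\{\theta^i\ge a-\varepsilon\}.$$
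Conditioning on the history gives $\mathbb P\{F_i,\ \theta^i<G(u_i)\}\le\frac\beta2\mathbb P\{F_i\}$. The events $F_i$ are disjoint, so these probabilities sum to at most $\beta/2$. If $F_i$ occurs and $\theta^i\ge G(u_i)$, then $u_i$ is never rejected and $G(\hat x)\le\theta^i$.

Each rejection moves the point by more than $\eta$. By Lemma 5.1, it raises the objective by at least $\eta^2/2$, so there are at most $9/\eta^2$ visits. By a union bound, all the corresponding $Z_i$ are at most $\log(18/(\beta\eta^2))$, except with probability at most $\beta/2$. ∎

### 5.4 Lower Bounds

The instances below have finitely many affine constraints, diameter at most $3$ and Lipschitz constants at most $3$. The rescaling $h\mapsto h(3\,\cdot)/9$ puts them in $\mathrm{cvx}$ and divides all errors by $9$. This affects only the constants.

In the first construction, the visible constraints rise in $J$ steps of size $\varepsilon$, and the solution crosses the domain as they do. After each step, the calls made just before it could still be the accurate ones. This forces the output to move slowly.

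**Proposition 5.3.** *For $N\ge2m$, $0\le\beta\le1/20$, $\varepsilon\ge0$ and $\vartheta=m/N+\beta$,*
$$\mathcal E_\beta^{\rm cvx}\ge c\min\{\varepsilon/\vartheta,\ \sqrt\varepsilon,\ 1\}.$$
*The bound holds for linear programs in three variables that have a point with $G\le-c$.*

*Proof.* By monotonicity we may assume that $0<\varepsilon\le1/25$. With $1/0=\infty$, set
$$J:=\Big\lfloor\min\Big\{\frac N{2m},\frac1{20\beta},\frac1{5\sqrt\varepsilon}\Big\}\Big\rfloor\ge1,\qquad\kappa:=J\varepsilon.$$
It suffices to show that no algorithm guarantees error $\kappa/16$. Suppose that one does.

The variables are $(\xi,t)$, where $\xi\in\mathbb R_+^2$, $|\xi|:=\xi_1+\xi_2\le1$ and $0\le t\le2$. We minimize $t$ subject to $h(\xi)-t\le0$ for all $h$ in a finite family. Let $\Phi$ be the maximum of the family. We will always have $0\le\Phi\le1$, so every point with $t=2$ has $G\le-1$. An output with error at most $\kappa/16$ satisfies
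$$\Phi(\hat\xi)\le\min\Phi+\kappa/8.\tag{10}$$

Define
$$h_j(\xi):=\frac\kappa2|\xi|+j\varepsilon(1-|\xi|),\qquad 0\le j\le J.$$
Then $0\le h_j\le h_{j+1}\le h_j+\varepsilon$. Divide the calls into consecutive blocks $0,\dots,J-1$ of length $2m$, and let block $J$ contain the rest. In *run $j$*, the oracle answers block $b$ with the constraint given by $h_{\min\{b,j\}}$. Use the same random seed in all runs, and let $\hat\xi^j$ be the $\xi$-part of the output of run $j$.

Fix $j<J$ and $i\in\{1,2\}$. Runs $j$ and $j+1$ coincide through block $j$. Let $q$ be a median of the coordinate $\xi_i$ over the $2m$ queries of that block. For $l\in\{j,j+1\}$, $\sigma\in\{-1,1\}$ and $a\in[0,1]$, consider the instance with family
$$\{h_0,\dots,h_l,W\},\qquad W(\xi):=\sigma(\xi_i-a).$$
Run $l$ is a valid run on this instance. At one of the vertices $(1,0)$ and $(0,1)$ we have $W\le0$, so $\min\Phi\le\kappa/2$. Thus (10) requires $W(\hat\xi^l)\le\kappa$.

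If $\sigma q\le\sigma a$, then at least $m$ queries in block $j$ have $W\le0$. These calls have error $h_l-h_j\le\varepsilon$, so they are accurate. The guarantee therefore gives
$$\mathbb P\{\sigma q\le\sigma a<\sigma\hat\xi_i^l-\kappa\}\le\beta.$$
Integrating over $a\in[0,1]$ yields $\mathbb E[\sigma(\hat\xi^l_i-q)]\le\kappa+\beta$. Add the cases $(l,\sigma)=(j+1,1)$ and $(l,\sigma)=(j,-1)$, and sum over $i$ and $j$. We obtain
$$\mathbb E\big[|\hat\xi^J|-|\hat\xi^0|\big]\le4J(\kappa+\beta)\le\tfrac4{25}+\tfrac15<\tfrac25.\tag{11}$$

On the instance $\{h_0\}$, all calls of run $0$ are exact, and (10) requires $|\hat\xi^0|\le1/4$. On the instance $\{h_0,\dots,h_J\}$, all calls in block $J-1$ of run $J$ are accurate, and (10) requires $|\hat\xi^J|\ge3/4$. Each requirement holds with probability at least $1-\beta$. The expectation in (11) is thus at least $1/2-2\beta\ge2/5$, a contradiction. ∎

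The second construction shows that the logarithm is necessary even when the accurate calls are exact.

**Proposition 5.4.** *For $N\ge m\ge2$, we have $\mathcal E_0^{\rm cvx}(N,m,0)\ge c/\sqrt m$. If $N\ge m^2$, then $\mathcal E_0^{\rm cvx}(N,m,0)\ge c\sqrt{\log m/m}$.*

*Proof.* Fix a deterministic algorithm. We minimize $t$ over $(t,z)\in[0,1]\times B_1(0)$ in sufficiently high dimension, and create the constraints as the algorithm runs. A *fresh* vector is a unit vector orthogonal to all earlier fresh vectors and to the $z$-parts of all points produced so far, including the current query or output. Initially the only constraint is the zero function. The oracle always returns a constraint of largest value among those already created. Since the algorithm is deterministic, the transcript is a valid run on the final instance.

For the first bound, create the constraint $(m+1)^{-1/2}-\langle e,z\rangle$, with $e$ fresh, before answering each of the first $m$ calls and once more after the output. The first $m$ calls are exact, and $z=(m+1)^{-1/2}\sum e$ is feasible. The output has violation at least $(m+1)^{-1/2}$.

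For the second bound, set
$$p=\lceil\tfrac1{16}\log_2m\rceil,\qquad h=\lceil m/p\rceil,\qquad\alpha=\frac1{4\sqrt h},\qquad\ell_j=16^j\,\frac\alpha8.$$
Since $16^{p-1}\le m^{1/4}\le\sqrt h$, we have $\ell_{p-1}\le1$.

The construction proceeds in phases. Phase $j\ge1$ begins by creating
$$F_j(t,z):=\alpha\big(1-2\langle u_j,z\rangle-t/\ell_j\big),\qquad u_j\text{ fresh}.$$
A call in this phase is *active* if its query satisfies $\langle u_j,z\rangle\ge1/4$. Before answering an active call, create
$$Q(t,z):=4\alpha\langle u_j,z\rangle-\langle e,z\rangle,\qquad e\text{ fresh}.$$

Stop the phases as soon as there have been $m$ active calls in total or $m$ consecutive inactive calls. Until then, begin a new phase after every $h$ active calls. The stop occurs within $m^2\le N$ calls, in some phase $J\le p$. Answer the remaining calls without creating constraints. After seeing the output $(\hat t,\hat z)$, create
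$$W(t,z):=4\alpha\langle u_J,z\rangle-\alpha-\langle e,z\rangle,\qquad e\text{ fresh}.$$

*At least $m$ calls are exact.* At an active call of phase $j$, the returned value is at least $4\alpha\langle u_j,z\rangle\ge\alpha$. At this query, later constraints involving $u_j$ have value at most $4\alpha\langle u_j,z\rangle$, and all other later constraints have value at most $\alpha$. So every active call is exact. If the phases stop after $m$ consecutive inactive calls, then only $W$ is created after these calls. It is negative at each of their queries, so these calls are exact.

*The instance is feasible.* Take $t=\ell_{J-1}$ and $z=u_J/2+2\alpha\sum e$, where the sum runs over the at most $h+1$ vectors $e$ used in phase $J$ and in $W$. Then $\|z\|^2\le1/4+4\alpha^2(h+1)\le3/4$. At this point every $Q$ vanishes, while $W$ and $F_J$ are negative. For $j<J$, we have $F_j=\alpha(1-\ell_{J-1}/\ell_j)\le0$. Thus $f^*\le\ell_{J-1}$.

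*The output has large error.* Suppose that its error is at most $\alpha/8=\ell_0$. Then $\hat t\le2\ell_{J-1}=\ell_J/8$. The inequality $F_J(\hat t,\hat z)\le\alpha/8$ now forces $\langle u_J,\hat z\rangle\ge3/8$. Hence $W(\hat t,\hat z)\ge\alpha/2$, a contradiction. The error therefore exceeds $\alpha/8\ge c\sqrt{\log m/m}$. ∎

### 5.5 Proofs of the Minimax Bounds

**Lemma 5.5.** *For fixed $N,m,\beta$, every $0<\mu\le1$ and every $\varepsilon\ge0$,*
$$\mathcal E_\beta^{\rm cvx}(\varepsilon)\le\frac\mu2+\frac4\mu\,\mathcal E_\beta^{\rm sc}\Big(\frac{\mu\varepsilon}4\Big).$$

*Proof.* Given an instance in $\mathrm{cvx}$, fix $x_0\in\mathcal X$ and let $P(x)=\frac\mu2\|x-x_0\|^2\in[0,\mu/2]$. Replace $f$ by $f+P$ and $g$ by $g+P-\mu/2$. The cut errors are unchanged, feasible points remain feasible, and the optimal value rises by at most $\mu/2$. The original error of any point is therefore at most its new error plus $\mu/2$.

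The new functions are $2$-Lipschitz and $\mu$-strongly convex. The rescaling $h\mapsto\frac\mu4h(2\,\cdot/\mu)$ produces an instance in $\mathrm{sc}$ and multiplies all errors by $\mu/4$. ∎

*Proof of Theorems 3.1–3.3.* Let $a=\log m/m$ and $\vartheta=m/N+\beta$, with $\beta=0$ in the deterministic case.

*Upper bounds for $\mathrm{sc}$.* Every point has error at most $4$, so we may assume that the values of $\eta$ chosen below are at most one. Proposition 4.1 with $\eta=C(a+\varepsilon^{2/3})$ gives
$$\mathcal E_\beta^{\rm sc}\le C(a+\varepsilon^{2/3}).\tag{12}$$

For $\varepsilon>0$, take $\eta=Ca+\varepsilon$ in Algorithm 2. Then $m>2K$ and $\log(1+K)\le C\log(2/\varepsilon)$. If $\beta\le m/N$, use Proposition 4.2. Otherwise use Proposition 4.3, where we may assume $\beta\ge\varepsilon$, since the next bound is trivial when $\vartheta\le2\varepsilon$. In both cases,
$$\mathcal E_\beta^{\rm sc}\le C\Big(a+\frac\varepsilon\vartheta\log\frac2\varepsilon\Big).\tag{13}$$
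For $\varepsilon=0$, this follows from (12).

*Upper bounds for $\mathrm{cvx}$.* Apply Lemma 5.5 to (12) with $\mu=\max\{\sqrt a,\sqrt\varepsilon\}$. This gives
$$\mathcal E_\beta^{\rm cvx}\le C\big(\mu+a/\mu+\varepsilon^{2/3}\mu^{-1/3}\big)\le C(\sqrt a+\sqrt\varepsilon).$$
Applying the lemma to (13) with $\mu=\max\{\sqrt a,\varepsilon\}$ gives the bound $C(\sqrt a+\vartheta^{-1}\varepsilon\log(2/\varepsilon))$.

*Lower bounds.* For $\mathrm{cvx}$, these are Propositions 5.3 and 5.4. Let $c_0\le1$ be a constant valid in both. By Lemma 5.5,
$$\mathcal E_\beta^{\rm cvx}(4\varepsilon/\mu)\ge\mu\quad\Longrightarrow\quad\mathcal E_\beta^{\rm sc}(\varepsilon)\ge\mu^2/8.$$
For $\varepsilon>0$, Proposition 5.3 gives the hypothesis with $\mu=c_0\min\{(\varepsilon/\vartheta)^{1/2},\varepsilon^{1/3}\}$. For $\beta=0$, Proposition 5.4 gives it with $\mu=c_0/\sqrt m$, and with $\mu=c_0\sqrt a$ when $N\ge m^2$. These choices yield the lower bounds for $\mathrm{sc}$.

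Finally, let $N\ge m^2$ and $\gamma\in\{1/2,2/3\}$. Either $N\varepsilon/m\ge\varepsilon^\gamma$, or $\varepsilon^\gamma\le1/m$. In both cases the combined lower bound is at least $c\varepsilon^\gamma$. This proves the two sharp rates. ∎

## 6 Conclusion

The average cut error in the analysis of inexact CSA can be replaced by an order statistic, provided that the algorithm is changed. If the number of failures is unrestricted, a deterministic algorithm reaches a small error $E$ on convex problems from $\Theta(E^{-2}\log(1/E))$ successful calls of accuracy $\Theta(E^2)$. For strongly convex problems, it needs $\Theta(E^{-1}\log(1/E))$ calls of accuracy $\Theta(E^{3/2})$. In each case, neither the number of calls nor their accuracy can be relaxed by more than a constant factor.

Logarithmic gaps remain for $2m\le N<m^2$. In particular, we do not know whether the factor $\log(2/\varepsilon)$ is needed when $m/N$ is fixed. For randomized algorithms the same gap is present, and our lower bound concerns only the dependence on $\varepsilon$. Our methods also solve a finite convex relaxation after each new cut. It remains open whether one subgradient step per call, as in CSA, can achieve the same guarantees.
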